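# Ordering and Conditioning in the Burer–Monteiro–Zhang Formulation of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang turn a semidefinite program into a nonlinear program by taking the diagonal of the Cholesky factor of the dual slack matrix $S$ as new variables. We ask how ill-conditioned this change of variables can be, and whether reordering $S$ always repairs it. Let $S$ be $n\times n$ with condition number at most $\kappa$. For $\kappa\ge81$, the worst-case condition number of the Jacobian is $\kappa^{\Theta(n)}$ in the given ordering, and it is not polynomial in $n$ and $\kappa$ in a uniformly random ordering. Our main result is that every $S$ has an ordering in which it is at most $(2\kappa)^\gamma$, where $\gamma$ is a large absolute constant. The bound does not involve $n$. Its proof is an existence argument based on a Kadison–Singer type rounding theorem. Complete pivoting on $S^{-1}$ gives the explicit bound $\sqrt n\,\kappa^2$, but no bound polynomial in $\kappa$ alone. As an application, we bound the number of steepest descent steps for a log-barrier subproblem when the matrix is reordered at every step.

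**Keywords:** semidefinite program, Cholesky factorization, pivoting, condition number, Kadison–Singer problem.

**AMS subject classification:** 90C22, 90C30, 65F35, 15A60.

## 1 Introduction

First-order methods for semidefinite programming (SDP) often begin by removing the matrix inequality through a change of variables. Burer, Monteiro and Zhang [6] do this on the dual side. They factor the slack matrix as $S=LL^T$ and use the diagonal $w$ of $L$ in place of the vector $z$ that controls the diagonal of $S$. The constraint $S\succ0$ then becomes $w>0$. In [5] they treat general linear SDPs in this way, show that each transformed log-barrier function has exactly one stationary point, and prove global convergence of two algorithms. Large instances are solved in [7].

These results show that the transformation creates no false solutions. They leave open its effect on conditioning, which governs the speed of a gradient method. At a central point, the barrier Hessians before and after the transformation are congruent through its Jacobian, whose only nontrivial diagonal block is $\partial z/\partial w$. Let $\chi(S)$ be the condition number of this block. Unlike the SDP, it depends on how the rows and columns of $S$ are numbered. How large can $\chi(S)$ be when $S$ is well conditioned, and does some numbering always keep it small? We know of no earlier result on either question.

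Table 1 gives our answers. The last row is the main theorem: the best ordering reduces the worst case from $\kappa^{\Theta(n)}$ to a fixed power of $\kappa$, in every dimension.

**Table 1:** Worst case of $\chi$ over $n\times n$ matrices with condition number at most $\kappa$, for $n\ge2$ and $\kappa\ge81$

| ordering | lower bound | upper bound |
|---|---|---|
| given | $\kappa^{(n-3)/16}$ | $\kappa^n$ |
| uniformly random | $\kappa^{\log n/(20\log\log n)}$, with probability $1-o(1)$ | $\kappa^n$ |
| complete pivoting on $S^{-1}$ | $e^{\Omega(\sqrt\kappa)}$, for suitable $n$ | $\sqrt n\,\kappa^2$ |
| best | $\kappa^{1/2}$ | $(2\kappa)^\gamma$ |

The closest earlier result appears to be a theorem of Oswald and Zhou [13, Theorem 3], suggested by Kashin. It uses the solution of the Kadison–Singer problem [12] to show that every Hermitian matrix has an ordering in which its lower triangular part has norm at most a constant times that of the matrix. In our problem the triangular matrix is the entrywise square of $L^{-1}$. Its norm is easy to bound in every ordering. What must be bounded is its inverse, and its entries change when the ordering does. Shah and Urschel [14] study how orderings affect entry growth in Gaussian elimination. Archakov and Hansen [1] bound Jacobian condition numbers by powers of $\kappa$ for spectral parametrizations of correlation matrices, where ordering plays no role.

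Our main tool is Bownik's extension [3] of the rounding theorem of Kyng, Luh and Song [11]. The construction also borrows two ideas. Selecting pivots according to their residual norms is the principle of randomly pivoted Cholesky [8], and raising and lowering selection weights from round to round is modeled on Ghaffari's independent set algorithm [9].

Section 2 computes the Jacobian and describes it geometrically. Section 3 proves the first three rows of Table 1, and Section 4 proves the last. Section 5 draws consequences for the log-barrier method, and Section 6 lists some open questions.

### 1.1 Notation and terminology

As in [5], $*$ is the Hadamard product, $e$ is the vector of all ones, and $e_j$ is a coordinate vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$, and $\oplus$ and $\otimes$ for direct sums and Kronecker products. An ordering is a permutation $\sigma$, and $S_\sigma$ is the symmetrically permuted matrix.

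Two standard facts are used repeatedly. A nonnegative matrix with row sums at most $r$ and column sums at most $s$ has norm at most $\sqrt{rs}$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

## 2 The Transformation and Preliminary Results

In this section we express $\chi(S)$ through the Gram–Schmidt process and record a bound for block triangular matrices.

### 2.1 The transformation and its Jacobian

The dual SDP in [5] is

$$\min\{d^Tz+b^Ty:\ S=\operatorname{Diag}(z)+\mathcal A^*(y)-C\succeq0,\ z\le0\},\tag{D}$$

where $z\in\Re^n$, $y\in\Re^m$ and $\mathcal A^*(y)=\sum_ky_kA_k$. For $S\succ0$, let $L$ be the Cholesky factor and $w=\operatorname{diag}(L)$. By [5, Theorem 2.1], the map $\Theta:(z,y)\mapsto(w,y)$ is a diffeomorphism from $\{(z,y):S\succ0\}$ onto $\Re^n_{++}\times\Re^m$.

Differentiating $S=LL^T$ gives

$$F\equiv L^{-1}\dot SL^{-T}=L^{-1}\dot L+(L^{-1}\dot L)^T,\qquad 2\dot w=w*\operatorname{diag}(F).\tag{1}$$

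Put $W=\operatorname{Diag}(w)$ and $M=L^{-1}*L^{-1}$. Taking $\dot S=\operatorname{Diag}(\dot z)$ in (1) shows that $\partial w/\partial z=WM/2$. Hence

$$\chi(S)\equiv\operatorname{cond}(\partial z/\partial w)=\operatorname{cond}(WM).$$

This quantity is unchanged when $S$ is multiplied by a positive scalar.

### 2.2 A Gram–Schmidt description

For a list $x_1,\dots,x_r$ of linearly independent vectors with Gram–Schmidt orthonormalization $q_1,\dots,q_r$, define the upper triangular matrix

$$G_{ij}=\langle q_i,x_j\rangle^2.$$

We call $G_{jj}$ the *pivot* of $x_j$. It is the squared distance from $x_j$ to the span of its predecessors. The matrix $G$ depends only on the Gram matrix of the list.

The columns of $L^{-1}$ have Gram matrix $S^{-1}$. When they are listed from last to first, their orthonormalization is $e_n,\dots,e_1$. So $G$ is $M$ with its indices reversed, and the pivots are the numbers $w_j^{-2}$. Choosing an ordering of $S$ therefore amounts to listing, in the reverse order, a fixed family of vectors $x_j$ with Gram matrix $S^{-1}$.

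When $\operatorname{cond}(S)\le\kappa$ we may assume $I\preceq S^{-1}\preceq\kappa I$. Then

$$\sum_jx_jx_j^T\preceq\kappa I,\qquad 1\le\|\Pi x_j\|^2\le\kappa,\tag{2}$$

where $\Pi$ is the projector onto the orthogonal complement of any set of vectors $x_i$ with $i\ne j$. The row and column sums of $G$ are at most $\kappa$, and $\kappa^{-1/2}\le w_j\le1$. Consequently

$$\|WM\|\le\kappa,\qquad\chi(S)\le\kappa^{3/2}\|G^{-1}\|.\tag{3}$$

Since $\det(WM)\ge1$, we also have $\chi(S)\le\kappa^n$.

**Lemma 2.1** *Let $A$ be block upper triangular with $s$ diagonal blocks, and let $\beta\ge1$. If $\|A_{kk}^{-1}\|\le\beta$ and $\|A_{lk}\|\le\beta3^{k-l}$ for $l<k$, then $\|A^{-1}\|\le(9\beta^2)^s$.*

**Proof.** Let $\theta=3(2\beta^2+1)$. A diagonal similarity with condition number $\theta^{s-1}$ divides block $(l,k)$ by $\theta^{k-l}$. Summing over block superdiagonals, the off-diagonal part then has norm at most $\beta\sum_{t\ge1}(2\beta^2+1)^{-t}=1/(2\beta)$. Hence $\|A^{-1}\|\le2\beta\theta^{s-1}$. ∎

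## 3 Fixed, Random and Greedy Orderings

This section examines three natural ways of ordering $S$. All the lower bounds come from one construction, in which a cancellation in $L$ disappears when the entries of $L^{-1}$ are squared.

### 3.1 Orderings chosen without looking at the matrix

**Lemma 3.1** *Let $Z$ be strictly lower triangular, and put*

$$H=\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad L=I-Z\otimes H,\qquad S=LL^T.$$

*Then $L^{-1}=I+Z\otimes H$, both $\|S\|$ and $\|S^{-1}\|$ are at most $(1+2\|Z\|)^2$, and $\chi(S)\ge\|(I+2Z*Z)^{-1}\|$.*

**Proof.** The first two claims follow from $H^2=0$ and $\|H\|=2$. We have $W=I$ and $M=I+(Z*Z)\otimes ee^T$. So $\|M\|\ge1$, and $M$ acts as $I+2Z*Z$ on vectors of the form $v\otimes e$. ∎

**Theorem 3.2** *Let $\kappa\ge81$ and $n\ge2$.*

*(a) Some $n\times n$ matrix $S\succ0$ of bandwidth at most three has $\operatorname{cond}(S)\le\kappa$ and $\chi(S)\ge\kappa^{(n-3)/16}$.*

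*(b) Some $n\times n$ matrix $S\succ0$ with $\operatorname{cond}(S)\le\kappa$ satisfies $\chi(S_\sigma)\ge\kappa^{\log n/(20\log\log n)}$ for all but a fraction $o(1)$ of the orderings $\sigma$, as $n\to\infty$.*

**Proof.** Let $Z$ be $k\times k$, with $\alpha=(\kappa^{1/4}-1)/2$ on the first subdiagonal and zeros elsewhere. Lemma 3.1 gives a $2k\times2k$ matrix with $\operatorname{cond}(S)\le\kappa$ and

$$\chi(S)\ge(2\alpha^2)^{k-1}\ge\kappa^{(k-1)/8}.\tag{4}$$

For (a), take $k=\lfloor n/2\rfloor$ and pad with an identity block if necessary.

For (b), take the largest $k$ with $2k^2(2k)!\le n$, so that $k\sim\log n/(2\log\log n)$. Form the direct sum of $k(2k)!$ copies of the matrix above and an identity block. A uniformly random ordering induces independent uniform orderings on the copies. With probability at least $1-e^{-k}$, one copy keeps its original ordering. Since $WM$ is a permuted direct sum of the corresponding matrices for the copies, (4) applies. ∎

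### 3.2 Complete pivoting

A list is in *complete pivoting order* if each vector is, among those not yet listed, farthest from the span of its predecessors. Equivalently,

$$\sum_{l=i}^jG_{lj}\le G_{ii}\qquad\text{for all }i\le j.\tag{5}$$

The corresponding ordering of $S$ is obtained by running Cholesky factorization with complete pivoting on $S^{-1}$ and reversing the pivot sequence.

**Theorem 3.3** *(a) If $\operatorname{cond}(S)\le\kappa$, this ordering satisfies $\chi(S_\sigma)\le\sqrt n\,\kappa^2$.*

*(b) For each integer $k\ge2$ there is a matrix with $\operatorname{cond}(S)=O(k^2)$ for which this ordering has $\chi(S_\sigma)\ge e^{-3}4^k$, however ties are broken.*

**Proof.** (a) Normalize as in (2), and let $G^Tv=g$ with $\|g\|_\infty\le1$. We show by induction that $|v_j|\le\kappa/G_{jj}^2$. Fix $j$ and put $t_i=\sum_{l=i}^jG_{lj}$. Then $t_1\le\kappa$, $t_j=G_{jj}$, and $t_i\le G_{ii}$ by (5). Therefore

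$$G_{jj}|v_j|\le1+\kappa\sum_{i<j}\frac{t_i-t_{i+1}}{t_i^2}\le1+\kappa\Big(\frac1{t_j}-\frac1{t_1}\Big)\le\frac\kappa{G_{jj}}.$$

Since $G_{jj}\ge1$, it follows that $W^{-1}M^{-T}$ has $\infty$-norm at most $\kappa$. Its spectral norm is then at most $\sqrt n\,\kappa$, and (3) completes the proof.

(b) Take the complete $16k^2$-ary tree of depth $k$, numbered level by level with the root last. Let $Z_{ij}=(2k)^{-1/2}$ if $i$ is the parent of $j$, and $Z_{ij}=0$ otherwise. Then $\|Z\|^2=8k$. The root row of $(I+2Z*Z)^{-1}$ contains $(16k^2)^k$ entries of magnitude $k^{-k}$. Lemma 3.1 thus gives a matrix with condition number $O(k^2)$ and $\chi\ge4^k$.

Each column of $L^{-1}$ has squared norm at most $1+1/k$. Multiply the columns belonging to depth $t$ by $(1+2/k)^{-t/2}$, and let $S^{-1}$ be the new Gram matrix. Suppose all depths less than $t$ have been listed. The vectors at depth $t$ then have mutually orthogonal residuals of squared norm $(1+2/k)^{-t}$, and all deeper vectors are strictly shorter than these residuals. So complete pivoting proceeds level by level and yields the original $M$, up to column scaling and a permutation. The scaling changes $\operatorname{cond}(S)$ by a factor of at most $e^2$ and $\chi$ by a factor of at most $e^3$. ∎

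For lists of unit vectors with bounded Gram matrix and bounded-below pivots, complete pivoting does give a bound independent of the dimension. We will use it inside each batch of the next section.

**Lemma 3.4** *Suppose unit vectors $u_j$ with $\sum_ju_ju_j^T\preceq\beta I$ are listed in complete pivoting order, and all pivots are at least $\delta>0$. Then $\|G^{-1}\|$ is bounded by a function of $\beta$ and $\delta$ alone.*

**Proof.** Put $\theta=\delta^2/(4\beta)$. The pivots are nonincreasing and at most 1, so the list splits into at most $\lceil1/\theta\rceil$ consecutive groups in which pivots differ by at most $\theta$. By (5), the off-diagonal part of each diagonal block of $G$ has column sums at most $\theta$. Its row sums are at most $\beta$, so its norm is at most $\delta/2$. Each diagonal block therefore has an inverse of norm at most $2/\delta$. Since $\|G\|\le\sqrt\beta$, Lemma 2.1 applies. ∎

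## 4 A Dimension-Free Ordering

We will list the vectors $x_j$ in $O(\log2\kappa)$ batches, losing only a constant factor in $\|G^{-1}\|$ per batch. Each vector carries a weight that measures how urgently it should be listed. A batch must be spread out, both now and as seen from earlier rounds, to keep the row sums of $G$ small. It must also shrink the remaining vectors enough for their weights to be raised. The first two subsections construct one batch, and the third assembles the ordering.

### 4.1 Definitions and a rounding lemma

Bownik [3, Theorem 1.2] proves the following. Let $\xi_j$ be independent real random variables with finite supports, and let $A_j\succeq0$. Then some outcome satisfies $\|\sum_j(\xi_j-\mathbb E\xi_j)A_j\|\le4\varsigma$, where

$$\varsigma^2=\max\Big\{\max_j\operatorname{Var}(\xi_j)(\operatorname{tr}A_j)^2,\ \Big\|\sum_j\operatorname{Var}(\xi_j)(\operatorname{tr}A_j)A_j\Big\|\Big\}.$$

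A variable with mean $p\ge0$ supported on $\{\lfloor p\rfloor,\lceil p\rceil\}$ has variance at most $\min\{1,p\}$. This gives the form we need.

**Lemma 4.1** *Let $A_j\succeq0$ and $p_j\ge0$ satisfy $\operatorname{tr}A_j\le\tau$ and $\|\sum_jp_jA_j\|\le\mu$, where $\tau\le\mu$. Then there are $s_j\in\{\lfloor p_j\rfloor,\lceil p_j\rceil\}$ with $\|\sum_j(s_j-p_j)A_j\|\le4\sqrt{\tau\mu}$.*

**Definition 4.2** *A* system *is a finite family $(u_j,\pi_j,a_j)_{j\in J}$ of linearly independent unit vectors $u_j$, weights $\pi_j>0$, and auxiliary vectors $a_j$ with $\|a_j\|\le1$, such that*

$$\Sigma\equiv\sum_j\pi_ju_ju_j^T\preceq I,\qquad\sum_j\pi_ja_ja_j^T\preceq I.$$

*A set $E\subseteq J$ is* $\beta$-spread *if $\sum_{j\in E}u_ju_j^T\preceq\beta I$ and $\sum_{j\in E}a_ja_j^T\preceq\beta I$.*

Note that $\pi_j\le1$. We write $\rho_{ij}=\langle u_i,u_j\rangle^2$ and

$$h=\Big\|\sum_j\pi_j\,u_ju_j^T\otimes u_ju_j^T\Big\|=\big\|\big(\sqrt{\pi_i\pi_j}\,\rho_{ij}\big)_{i,j\in J}\big\|.$$

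Given $E\subseteq J$, let $\Pi$ project onto the orthogonal complement of $\{u_i:i\in E\}$. *Eliminating* $E$ replaces $u_j$ and $\pi_j$, for $j\notin E$, by

$$u_j'=\Pi u_j/\|\Pi u_j\|,\qquad\pi_j'=\pi_j\|\Pi u_j\|^4.$$

The new values of $\Sigma$ and $h$ are

$$\Sigma'=\sum_{j\in J}\pi_j\|\Pi u_j\|^2\,\Pi u_ju_j^T\Pi\preceq\Pi\Sigma\Pi,\qquad h'=\Big\|\sum_{j\in J}\pi_j\,\Pi u_ju_j^T\Pi\otimes\Pi u_ju_j^T\Pi\Big\|.\tag{6}$$

Eliminating two sets in succession is the same as eliminating their union.

### 4.2 Selecting one batch

Our goal is a spread set, with pivots bounded below, whose elimination makes $\|\Sigma'\|$ smaller than 1 by a fixed amount. We first make $h$ small.

**Lemma 4.3** *For each $\epsilon\in(0,1)$ there is $\beta(\epsilon)$ with the following property. Every system has a $\beta(\epsilon)$-spread set $E$, listed in complete pivoting order with pivots at least $\epsilon/4$, whose elimination gives $h'\le\epsilon$.*

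**Proof.** If $\|r_j\|^2\le\delta$ whenever $s_j>0$, then $r_jr_j^T\otimes r_jr_j^T\preceq\delta I\otimes r_jr_j^T$ for those $j$. So for $s_j\ge0$,

$$\Big\|\sum_js_j\,r_jr_j^T\otimes r_jr_j^T\Big\|\le\delta\Big\|\sum_js_jr_jr_j^T\Big\|.\tag{7}$$

In particular $h\le1$. Let $q=192/\epsilon^2$, and apply Lemma 4.1 with $p_j=q\pi_j$, $\tau=3$, $\mu=q$ and

$$A_j=u_ju_j^T\oplus a_ja_j^T\oplus(u_ju_j^T\otimes u_ju_j^T).$$

The error is at most $\epsilon q/2$. Hence $\sum_js_ju_ju_j^T\preceq2qI$, and $E_0=\{j:s_j\ge1\}$ is $2q$-spread.

Run complete pivoting on $E_0$ until all its residuals have squared norm less than $\epsilon/4$, and let $E$ be the list produced. Compress the third block by $\Pi\otimes\Pi$ and apply (7) with $r_j=\Pi u_j$. This gives $qh'\le(\epsilon/4)2q+\epsilon q/2=\epsilon q$. ∎

The next lemma selects a well-conditioned set that also carries a fixed share of a given family of matrices of small trace. For related selectors of well-conditioned subfamilies, see [4].

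**Lemma 4.4** *There are absolute constants $\beta_1,c_1>0$ and $\tau_1\in(0,1]$ with the following property. Given a system and matrices $T_j\succeq0$ with $\operatorname{tr}T_j\le\tau_1$ and $T\equiv\sum_j\pi_jT_j\preceq2I$, there is a $\beta_1$-spread set $E$ such that the Gram matrix of $(u_j)_{j\in E}$ is $\succeq I/10$ and*

$$\sum_{j\in E}T_j\succeq c_1\big(T-\tfrac12I\big).$$

**Proof.** Set $q=6144$, $\beta_1=2q$, $\eta=10^{-7}$, $k=\lceil\beta_1/\eta\rceil$ and $p=\eta/(2\beta_1)$. Choose $\tau_1\le4p\eta$ so small that $24k(\beta_1/\eta)\sqrt{\tau_1}\le p/32$. We construct sets $E_1\supseteq E_2\supseteq E$.

*Step 1: a spread set.* Apply Lemma 4.1 to $u_ju_j^T\oplus a_ja_j^T\oplus T_j$ with $p_j=q\pi_j$, $\tau=3$ and $\mu=2q$. The error is at most $q/8$, so $E_1=\{j:s_j\ge1\}$ is $\beta_1$-spread. Since $s_j\le q$, the matrices $R_j=(s_j/q)T_j$ satisfy $R_j\preceq T_j$. Their sum $R$ satisfies $\|R-T\|\le1/8$, and hence $R\preceq3I$.

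*Step 2: small inner products.* For every $j$ we have $\sum_{i\in E_1}\rho_{ij}\le\beta_1$. As in the paving of nonnegative matrices [2], partition $E_1$ into $k$ classes so as to minimize the sum of $\rho_{ij}$ over distinct pairs in the same class. Moving one index cannot decrease this sum. So, for each $j$, the sum of $\rho_{ij}$ over the other members $i$ of its class is at most $\beta_1/k\le\eta$.

Let $\bar\rho_{ij}=\rho_{ij}$ if $i$ and $j$ lie in different classes, and $\bar\rho_{ij}=0$ otherwise. For $\xi\in[0,1]^{E_1}$ define

$$\Psi(\xi)=\sum_j\xi_j\Big(1-\eta^{-1}\sum_i\bar\rho_{ij}\xi_i\Big)R_j.$$

Then $\Psi(pe)\succeq(p/2)R$. As a function of the variables in one class $V$, the matrix $\Psi$ equals a constant plus $\sum_{j\in V}\xi_j(R_j-N_j)$, where

$$N_j=\eta^{-1}\sum_i\bar\rho_{ij}\xi_i(R_i+R_j),\qquad\operatorname{tr}N_j\le\frac{2\beta_1\tau_1}\eta,\qquad\sum_{j\in V}N_j\preceq\frac{\beta_1}\eta R.$$

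Starting from $\xi=pe$, round the classes one at a time. For each class apply Lemma 4.1 to $R_j\oplus N_j$, with $\mu=3\beta_1/\eta$ and $\tau=\mu\tau_1$. Each application changes $\Psi(\xi)$ and $\sum_j\xi_jR_j$ by at most $24(\beta_1/\eta)\sqrt{\tau_1}$ in norm. We end with a 0–1 vector $\xi$ for which both total changes are at most $p/32$.

Let $E_2$ consist of the $j$ with $\xi_j=1$ and $\sum_i\bar\rho_{ij}\xi_i\le\eta$. The coefficient of $R_j$ in $\Psi(\xi)$ is at most 1 on $E_2$ and at most 0 elsewhere. Therefore

$$\frac p2R-\frac p{32}I\preceq\sum_{j\in E_2}R_j\preceq4pI,\qquad\sum_{i\in E_2\setminus\{j\}}\rho_{ij}\le2\eta\quad(j\in E_2).\tag{8}$$

*Step 3: removing small eigenvalues.* Let $P$ be the Gram matrix of $(u_j)_{j\in E_2}$, and let $Q$ be its spectral projector for the eigenvalues at most $1/2$. Since $Q\preceq4(P-I)^2$, (8) gives $Q_{jj}\le8\eta$. Apply Lemma 4.1 to $Qe_je_j^TQ\oplus R_j/(4p)$ with $p_j=1/2$, $\tau=9\eta$ and $\mu=1$. The error is at most $12\sqrt\eta\le1/128$. For $E=\{j:s_j=1\}$ we obtain

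$$\sum_{j\in E}T_j\succeq\sum_{j\in E}R_j\succeq\frac p4\Big(R-\frac3{16}I\Big)\succeq\frac p4\Big(T-\frac12I\Big),\qquad\sum_{j\in E_2\setminus E}Qe_je_j^TQ\succeq\frac14Q.$$

Let $v$ be a unit vector supported on $E$. The vectors $Qv$ and $-(I-Q)v$ agree on $E_2\setminus E$, so $\|Qv\|^2/4\le\|(I-Q)v\|^2$. Hence $\|(I-Q)v\|^2\ge1/5$ and $v^TPv\ge1/10$. The lemma holds with $c_1=p/4$. ∎

**Lemma 4.5** *There are absolute constants $\epsilon_0,c_0\in(0,1)$ with the following property. Every system with $h\le\epsilon_0$ has a $\beta_1$-spread set $E$, with Gram matrix $\succeq I/10$, whose elimination gives $\|\Sigma'\|\le1-c_0$.*

**Proof.** Let $\epsilon=\epsilon_0=(\tau_1/3)^2$. For nonempty $V\subseteq J$, the bound on $h$ gives

$$\sum_{i,j\in V}\pi_i\pi_j\rho_{ij}\le\epsilon\sum_{i\in V}\pi_i.$$

So some $i\in V$ has $\sum_{j\in V}\pi_j\rho_{ij}\le\epsilon$. By removing such indices one at a time, we can number $J$ so that

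$$\sum_{j\ge i}\pi_j\rho_{ij}\le\epsilon\qquad\text{for every }i.\tag{9}$$

Put $\ell_j=\sum_{i<j}\pi_i\rho_{ij}$, $J_+=\{j:\ell_j\ge\sqrt\epsilon\}$ and $\Sigma_+=\sum_{j\in J_+}\pi_ju_ju_j^T$. Define

$$T_i=\sum_{j\in J_+,\ j>i}\frac{\pi_j\rho_{ij}}{\ell_j}\,u_ju_j^T+\mathbf 1_{\{i\notin J_+\}}\,\Sigma u_iu_i^T\Sigma.$$

By (9), the first term has trace at most $\sqrt\epsilon$. For $i\notin J_+$, the second has trace at most $u_i^T\Sigma u_i\le\ell_i+\epsilon\le2\sqrt\epsilon$. Thus $\operatorname{tr}T_i\le\tau_1$. Moreover,

$$T=\sum_i\pi_iT_i=\Sigma_++\Sigma(\Sigma-\Sigma_+)\Sigma\preceq2I.$$

Let $E$ be the set given by Lemma 4.4, and let $v$ be a unit vector in the range of $\Pi$. By (6), the number $\Delta=1-v^T\Sigma'v$ is the sum of the nonnegative terms

$$\Delta_1=1-v^T\Sigma v,\qquad\Delta_2=\sum_j\pi_j\|(I-\Pi)u_j\|^2\langle u_j,v\rangle^2.$$

Since $0\preceq\Sigma\preceq I$, we have $\|v-\Sigma v\|^2\le\Delta_1$. Consequently

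$$v^TTv\ge v^T\Sigma v-2\sqrt{\Delta_1}\ge1-3\sqrt\Delta.$$

For $i\in E$ we have $\langle u_i,u_j\rangle=\langle u_i,(I-\Pi)u_j\rangle$ and $\langle u_i,\Sigma v\rangle=\langle u_i,\Sigma v-v\rangle$. As $E$ is $\beta_1$-spread, it follows that

$$\sum_{i\in E}v^TT_iv\le\frac{\beta_1\Delta_2}{\sqrt\epsilon}+\beta_1\Delta_1\le\frac{\beta_1\Delta}{\sqrt\epsilon}.$$

Lemma 4.4 now gives $c_1(\tfrac12-3\sqrt\Delta)\le\beta_1\Delta/\sqrt\epsilon$. So $\Delta$ is at least a positive absolute constant $c_0$. Since $\Sigma'=\Pi\Sigma'\Pi$, this proves the lemma. ∎

**Proposition 4.6** *There are absolute constants $\beta_2\ge1$ and $c\in(0,1/4)$ such that every system has an ordered subset $E$ with the following properties:*

*(a) $\sum_{j\in E}a_ja_j^T\preceq\beta_2I$;*

*(b) the list $(u_j)_{j\in E}$ has $\|G^{-1}\|\le\beta_2$;*

*(c) eliminating $E$ gives $\|\Sigma'\|\le1-2c$.*

**Proof.** Let $c=c_0/4$. Apply Lemma 4.3 with $\epsilon=\epsilon_0$, and eliminate the resulting list $E_1$, with projector $\Pi_1$. Set aside the indices with $\|\Pi_1u_j\|^2<2c$. By (6), they contribute at most $2c$ to $\|\Sigma'\|$, whatever is eliminated later.

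The other indices form a system with vectors $u_j'$, weights $\pi_j'$ and auxiliary vectors $(u_j\oplus a_j)/\sqrt2$. It has $h\le\epsilon_0$. Let $E_2$ be the set given by Lemma 4.5, listed in the complete pivoting order of the $u_j'$. Let $E$ be $E_1$ followed by $E_2$. Then (a) holds, and $\|\Sigma'\|\le1-c_0+2c=1-2c$.

The matrix $G$ has two diagonal blocks. The first is that of the list $E_1$. The second is that of $(u_j')_{j\in E_2}$, with its columns multiplied by numbers in $[2c,1]$. The latter list has pivots at least $1/10$, so Lemma 3.4 bounds the inverses of both blocks. The off-diagonal block has column sums at most 1 and row sums at most $\|\sum_{j\in E_2}u_ju_j^T\|\le2\beta_1$. This proves (b). ∎

### 4.3 The ordering and its analysis

Let $x_1,\dots,x_n$ satisfy (2). At the start of round $k$, let $U_k$ be the set of indices not yet listed. For $j\in U_k$, let $r_j^k$ be the component of $x_j$ orthogonal to the listed vectors, and put $D_j^k=\|r_j^k\|^2\in[1,\kappa]$. We maintain multipliers $\lambda_j^k>0$ such that

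$$\Sigma_k\equiv\sum_{j\in U_k}\lambda_j^kD_j^k\,r_j^k(r_j^k)^T\preceq I.\tag{10}$$

A vector whose residual has dropped too quickly must wait before it can be listed.

**Ordering Algorithm:**

Set $U_0=\{1,\dots,n\}$ and $\lambda_j^0=\kappa^{-2}$ for all $j$.

**For** $k=0,1,2,\dots$, while $U_k\ne\emptyset$:

1. Let $J_k$ be the set of $j\in U_k$ such that $D_j^l\le2^{k-l}D_j^k$ for all $l<k$.
2. Apply Proposition 4.6 on $J_k$ with
$$u_j=\frac{r_j^k}{\sqrt{D_j^k}},\qquad\pi_j=\lambda_j^k(D_j^k)^2,\qquad a_j=\bigoplus_{l<k}2^{-(k-l)}\frac{r_j^l}{\sqrt{D_j^k}},$$
where $a_j=0$ if $k=0$. Append the resulting list $E_k$ to the ordering.
3. For the remaining indices, set $\lambda_j^{k+1}=(1+c)\lambda_j^k$ if $j\in J_k$, and $\lambda_j^{k+1}=c\lambda_j^k$ otherwise.

**End**

**Lemma 4.7** *The data in step 2 always form a system, (10) holds in every round, and the algorithm stops after $O(\log2\kappa)$ rounds.*

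**Proof.** By (2), (10) holds for $k=0$. Suppose it holds through round $k$. Then $\sum_{j\in J_k}\pi_ju_ju_j^T\preceq\Sigma_k\preceq I$. Step 1 gives $\|a_j\|^2\le\sum_{t\ge1}4^{-t}2^t=1$.

For $l=k-t$ we have $\lambda_j^k\le2^t\lambda_j^l$ and $D_j^k\le D_j^l$. So the $l$-th diagonal block of $\sum_j\pi_ja_ja_j^T$ is $\preceq2^{-t}\Sigma_l$, and the whole matrix has norm at most 1. Thus the data form a system. Treating $J_k$ by Proposition 4.6(c) and its complement by (10), we get

$$\|\Sigma_{k+1}\|\le(1+c)(1-2c)+c\le1.$$

To count rounds, fix $j\in U_k$, and let $t$ be the number of $l\le k$ with $j\notin J_l$. Consider $m_l=\max_{i\le l}2^iD_j^i$. We always have $m_l\le2m_{l-1}$, and $m_l=m_{l-1}$ when $j\notin J_l$. Hence $2^k\le m_k\le2^{k-t}\kappa$, that is, $t\le\log_2\kappa$. By (10) and $D_j^k\ge1$,

$$1\ge\lambda_j^k\ge\kappa^{-2}(1+c)^{k-t}c^t.$$

It follows that $k=O(\log\kappa)$. ∎

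**Theorem 4.8** *There is an absolute constant $\gamma$ such that every positive definite matrix $S$, of any size, has an ordering $\sigma$ with*

$$\chi(S_\sigma)\le\big(2\operatorname{cond}(S)\big)^\gamma.$$

**Proof.** Put $\kappa=\operatorname{cond}(S)$, normalize as in (2), and let $G$ belong to the list $E_0,E_1,\dots$ produced by the algorithm. Obtain $A$ from $G$ by dividing column $j$ by $D_j^k$ when $j\in E_k$. Since $D_j^k\ge1$, we have $\|G^{-1}\|\le\|A^{-1}\|$.

Partition $A$ according to the batches. Its $k$-th diagonal block is the matrix in Proposition 4.6(b), so $\|A_{kk}^{-1}\|\le\beta_2$. For $l=k-t<k$, the entries of $A_{lk}$ are

$$\frac{\langle q_i,r_j^l\rangle^2}{D_j^k},\qquad i\in E_l,\ j\in E_k.$$

Its column sums are at most $D_j^l/D_j^k\le2^t$, by step 1. Its row sums are at most $\beta_24^t$, by Proposition 4.6(a) applied to the $l$-th block of the vectors $a_j$. Thus $\|A_{lk}\|\le\beta_23^t$.

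Lemmas 2.1 and 4.7 give $\|G^{-1}\|\le(9\beta_2^2)^{O(\log2\kappa)}$, and the theorem follows from (3). ∎

A power of $\kappa$ is unavoidable, since a diagonal matrix has $\chi(S_\sigma)=\operatorname{cond}(S)^{1/2}$ in every ordering.

## 5 Consequences for the Log-Barrier Method

Fix $\nu>0$ and write $\xi=(z,y)$. The barrier function of (D), divided by $\nu$, is

$$\phi(\xi)=\nu^{-1}(d^Tz+b^Ty)-\log\det S-\sum_i\log(-z_i).$$

The log-barrier algorithm of [5] minimizes $\phi\circ\Theta^{-1}$. We show that the given ordering can ruin an easy subproblem, and that reordering limits the damage.

**Proposition 5.1** *For each even $n$ there is an instance of (D) with $m=0$ and integer data of magnitude at most 4 such that, for $\nu=1$, the Hessians of $\phi$ and $\phi\circ\Theta^{-1}$ at their minimizers have condition numbers at most $28$ and at least $2^{n-2}/28$, respectively.*

**Proof.** Take the matrix $S$ in (4) with $\alpha=1$ and $k=n/2$. Put $C=-I-S$ and $d=\operatorname{diag}(S^{-1})-e$. At $z=-e$ the slack matrix is $S$, the gradient of $\phi$ vanishes, and the Hessian is $I+S^{-1}*S^{-1}$. Since $\|S^{-1}\|\le9$ and $\operatorname{diag}(S^{-1})\le3e$, its eigenvalues lie in $[1,28]$. The transformed Hessian is congruent to it through $\partial z/\partial w$, and $\chi(S)^2\ge2^{n-2}$. ∎

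On this instance, steepest descent with any fixed step length has local convergence factor at least $1-O(2^{-n})$ in the variables $w$. The following variant avoids such behavior.

**Reordered Steepest Descent:**

Let $\xi^0$ be strictly feasible.

**For** $k=0,1,2,\dots$

1. Choose an ordering $\sigma_k$, and let $\Theta$ be the transformation in this ordering.
2. Minimize $\psi=\phi\circ\Theta^{-1}$ over the strictly feasible points of the steepest descent ray from $\Theta(\xi^k)$. Let $\xi^{k+1}$ be the preimage of a minimizer.

**End**

Let $\mathcal K=\{\xi:\phi(\xi)\le\phi(\xi^0)\}$. Suppose $K\ge2$ is such that the eigenvalues of $S$ and the numbers $-z_i$ lie in $[1/K,K]$ throughout $\mathcal K$, and $\|y\|/K\le\|\mathcal A^*(y)\|_F\le K\|y\|$ for all $y$. Then $\mathcal K$ is compact. Put $\Delta_k=\phi(\xi^k)-\min\phi$.

**Theorem 5.2** *Under these assumptions, suppose $\Gamma\ge K$ and $\chi(S(\xi^k)_{\sigma_k})\le\Gamma$ for all $k$. For $\epsilon\in(0,1/2]$, the method reaches $\Delta_k\le\epsilon$ within*

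$$\Gamma^{O(1)}\big(\sqrt{\Delta_0}+\log(1/\epsilon)\big)$$

*iterations. One can take $\Gamma=\sqrt n\,K^4$ with complete pivoting, and $\Gamma=K^{O(1)}$ with the orderings of Theorem 4.8.*

**Proof.** Call a quantity *moderate* if its norm is at most $\Gamma^{O(1)}$. Along a line with direction $\dot\xi$, (1) gives $\|L^{-1}\dot L\|_F\le\|F\|_F$. Moreover,

$$\dot F=-L^{-1}\dot LF-F(L^{-1}\dot L)^T,\qquad\ddot\phi=\|F\|_F^2+\sum_i(\dot z_i/z_i)^2.$$

Hence $\Theta'$, $\Theta''$ and $\nabla^2\phi$ are moderate within distance $1/(4K^2)$ of $\mathcal K$. Also, $\phi$ is strongly convex on $\mathcal K$ with modulus $\Gamma^{-O(1)}$.

The matrix $\Theta'(\xi^k)$ is block triangular with diagonal blocks $WM/2$ and $I$. Since $WM$ is triangular with diagonal entries $1/w_i\ge K^{-1/2}$, we have $\|(WM)^{-1}\|\le\Gamma\sqrt K$. So $\Theta'(\xi^k)^{-1}$ is moderate. By the inverse function theorem, $\Theta^{-1}$ has moderate first and second derivatives on a ball of radius $\Gamma^{-O(1)}$ about $\Theta(\xi^k)$. After shrinking the radius by a moderate factor, the image of this ball lies within distance $1/(4K^2)$ of $\xi^k$.

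Let $g=\|\nabla\phi(\xi^k)\|$. The chain rule gives $\|\nabla^2\psi\|\le\Gamma^{O(1)}(1+g)$ on the ball and $\|\nabla\psi\|\ge\Gamma^{-O(1)}g$ at its center. A step of length $\Gamma^{-O(1)}g/(1+g)$ therefore decreases $\psi$ by at least $\Gamma^{-O(1)}g^2/(1+g)$. Strong convexity gives $g^2\ge\Gamma^{-O(1)}\Delta_k$, and so

$$\Delta_{k+1}\le\Delta_k-\Gamma^{-O(1)}\min\{\Delta_k,\sqrt{\Delta_k}\}.$$

This recursion yields the iteration bound. The two values of $\Gamma$ follow from Theorems 3.3(a) and 4.8, because $\operatorname{cond}(S)\le K^2$ on $\mathcal K$. ∎

## 6 Concluding Remarks

The transformation of [5, 6] can be exponentially ill-conditioned at a banded matrix with bounded condition number. Theorem 4.8 shows that this is always an effect of the ordering: every positive definite matrix can be renumbered so that the loss is polynomial in its condition number, with no dependence on its size.

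Three questions remain. First, our exponent $\gamma$ is far too large for practical use, and its best value is unknown. Second, we make no claim about the cost of finding the ordering of Theorem 4.8, although recent polynomial-time rounding methods such as [10] are natural substitutes for Lemma 4.1. Third, both good orderings depend on the current $S$ and ignore sparsity, so Theorem 5.2 bounds iterations but does not preserve the cheap steps of [7]. It would be valuable to know when a single ordering can have little fill and also keep $\chi$ small along the central path.
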